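# Exact Stability Tests for 1D Parabolic PDEs with Delay using Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagt and Peet gave a Linear Partial Integral Inequality (LPI) on a 2D domain that is sufficient for exponential stability of a 1D PDE with constant delay. We give an LPI on a 1D domain that is necessary and sufficient. It applies to coupled second-order parabolic systems with finitely many constant delays, which may act on any spatial derivative. The diffusion coefficients must be continuous and compatible with the boundary conditions; compatibility is automatic if each end is of pure Dirichlet or pure Robin type. For polynomial coefficients, every nonnegative rate below the exact decay rate is certified by a finite semidefinite program. For systems in this class with one delay and Lipschitz coefficients, we also show that the earlier LPI either recovers the exact rate or is infeasible at every rate, according to an explicit condition on the delayed term. The new test uses time-shifted copies of the state, and we prove that it cannot do without them.

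## I. INTRODUCTION

This paper asks whether stability of a parabolic Partial Differential Equation (PDE) with delay can always be verified by convex optimization. The delay may enter through reaction, transport or diffusion, as in

$$u_t(t,x)=u_{xx}(t,x)+cu(t,x)-u(t-\tau,x),\tag{1a}$$
$$u_t(t,x)=u_{xx}(t,x)+\beta u_x(t-\tau,x),\tag{1b}$$
$$u_t(t,x)=u_{xx}(t,x)+\beta u_{xx}(t-\tau,x).\tag{1c}$$

The usual certificate is a Lyapunov–Krasovskii Functional (LKF). Fridman and Orlov [2] obtained matrix inequalities for delayed heat and wave equations from LKFs of fixed form. Jagt and Peet [1] automated the search. They wrote the delayed PDE as a Partial Integral Equation (PIE) in two spatial variables and proved that feasibility of an LPI implies exponential stability [1, Prop. 1]. The PIE framework of [3] has since been extended to periodic boundary conditions [4], multivariate domains [5] and further notions of stability [6]. The stability tests in these works are sufficient conditions.

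For ordinary differential equations with delay, converse results are known. Peet and Bliman [7] showed that polynomial LKFs suffice, and Bajodek, Seuret and Gouaisbaut [8] proved necessity of the Legendre hierarchy of [9]. These proofs approximate a functional whose kernels are continuous and matrix-valued. They do not apply when the delayed term is an unbounded operator. Equations such as (1c) have a well-developed solution theory [10]–[12], but we know of no exact semidefinite test for them.

In this paper, we construct such a test for the parabolic systems of Assumption 1 below. High spatial frequencies are handled by a pointwise matrix inequality in several time-shifted copies of the state. The remainder is compact, and is removed by a finite-rank functional built from the resolvent. For one delay and Lipschitz coefficients, the same tools determine when the LPI of [1] is feasible.

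Several ingredients are borrowed. Time-shifted copies were used by Bliman [13] for delay-independent stability of finite-dimensional systems. Legendre moments and Bessel's inequality come from [9], and functionals of the form $\langle\mathcal Tv,\mathcal Pv\rangle$ appear in [6]. The state space is that of [10]. The equivalence of stability with a resolvent bound is of the classical Gearhart–Prüss type (cf. [11]).

## II. Problem Formulation

### A. Notation

We scale the spatial domain to $[0,1]$. Let $H=L_2^n[0,1]$, with norm $\|\cdot\|$, and let $H^1,H^2$ be the Sobolev spaces. All data and decision variables are real, and spaces are complexified when needed. The constant $C$ may change from line to line. Operators on $H$ act componentwise on stacked vectors.

A *Partial Integral (PI) operator* has the form

$$(\mathcal Rv)(x)=R_0(x)v(x)+\int_0^xR_1(x,\theta)v(\theta)d\theta+\int_x^1R_2(x,\theta)v(\theta)d\theta .$$

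Those with polynomial $R_i$ form a class $\Pi$ that is closed under sums, products and adjoints [3]. We say that $\mathcal R\in\Pi$ *has a polynomial kernel* if $R_0=0$ and $R_1=R_2$.

Let $\Pi_+$ be the cone of finite sums of operators $\mathcal Z^*\mathcal Z$ and $\mathcal Z^*x(1-x)\mathcal Z$ with $\mathcal Z\in\Pi$. Once the degree of the factors is bounded, membership in $\Pi_+$ is a semidefinite constraint [3].

### B. Objectives and Approach

For $0=\tau_0<\tau_1<\dots<\tau_K=h$, consider

$$u_t(t)=\sum_{j=0}^KL_ju(t-\tau_j),\qquad L_j=D_j(x)\partial_x^2+B_j(x)\partial_x+C_j(x),\qquad u(t)\in X.\tag{2}$$

The boundary conditions are given by a subspace $E\subset\mathbb R^{2n}$ and a polynomial matrix $\Gamma$. Put $G=\partial_x+\Gamma(x)$, $\gamma u=(u(0),u(1))$ and $\gamma_\nu u=(-u(0),u(1))$, and let

$$W=\{u\in H^1:\gamma u\in E\},\qquad X=\{u\in H^2\cap W:\gamma_\nu Gu\in E^\perp\}.\tag{3}$$

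Let $\mathfrak C$ be the set of continuous $n\times n$ matrix functions $M$ for which $\operatorname{diag}(M(0),M(1))$ commutes with the orthogonal projection onto $E$.

**Assumption 1.** For all $j$, $B_j,C_j\in L_\infty$ and $D_j\in\mathfrak C$. For every $x\in[0,1]$, the eigenvalues of $D_0(x)$ have positive real part.

If each end $c$ carries either $u(c)=0$ or $u_x(c)+\Gamma(c)u(c)=0$, then $\mathfrak C$ contains every continuous matrix function. Periodic conditions are covered when $D_j(0)=D_j(1)$. Componentwise mixtures of Dirichlet and Robin conditions are covered when the $D_j$ are diagonal at the ends. The delays need not be commensurate, and the delayed terms need not be small.

**Definition 2.** A *solution* is a function $u\in L_{2,\rm loc}([-h,\infty);X)\cap H^1_{\rm loc}([0,\infty);H)$ satisfying (2) for almost all $t>0$. Put

$$\mathcal E(t)=\|u(t)\|_{H^1}^2+\int_{t-h}^t\|u(\theta)\|_{H^2}^2d\theta .$$

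The *decay rate* $\alpha^\star$ is the supremum of those $\alpha$ for which there is a $C$ with $\mathcal E(t)\le Ce^{-2\alpha t}\mathcal E(0)$ for all solutions.

Here we use the standard trace embedding $L_2(I;H^2)\cap H^1(I;H)\subset C(I;H^1)$ for compact intervals $I$. The characteristic operator of (2) is

$$\Delta(\lambda)=\lambda-\sum_{j=0}^Ke^{-\lambda\tau_j}L_j.\tag{4}$$

Our test is the LPI (11) of Section IV. It depends on a rate $\alpha$, a shift depth $r\ge0$ and a moment order $d$.

**Theorem 3 (Exact test).** Let Assumption 1 hold and let $\alpha\ge0$. The following are equivalent.

- **(a)** $\alpha<\alpha^\star$.
- **(b)** $\Delta(\lambda):X\to H$ has a uniformly bounded inverse on $\operatorname{Re}\lambda\ge-\alpha$.
- **(c)** For some $r$ and $d$, the LPI (11) has a solution with operator variables in $\Pi$.

If the coefficients of (2) are polynomial, these are also equivalent to:

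- **(d)** For some $r$ and $d$, (11) has a solution with every operator inequality certified by membership in $\Pi_+$.

Thus, for polynomial coefficients, exponential stability is equivalent to feasibility of some member of an explicit family of finite semidefinite programs.

For $K=1$ and $\partial_x^2:X\to H$ invertible, [1] defines 2D PI operators $\mathbf T,\mathbf A$ and tests

$$\mathbf P=\mathbf P^*\succeq\epsilon^2I,\qquad \mathbf A^*\mathbf P\mathbf T+\mathbf T^*\mathbf P\mathbf A\preceq-2\alpha\mathbf T^*\mathbf P\mathbf T,\qquad \epsilon>0.\tag{5}$$

The reach of this test is governed by the condition

$$D_1=0\qquad\text{and}\qquad\gamma_\nu(B_1u)\in E^\perp\ \text{ for all }u\in W.\tag{6}$$

For pure Dirichlet or Robin ends, the second part says that $B_1$ vanishes at each Robin end.

**Theorem 4 (Feasibility of the 2D LPI).** Let Assumption 1 hold with $K=1$. Suppose that $D_0,B_1$ are Lipschitz and $\partial_x^2:X\to H$ is invertible. Let $\alpha>0$.

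1. If any bounded operator $\mathbf P$ satisfies (5), then (6) holds and $\alpha\le\alpha^\star$.
2. If (6) holds and $\alpha<\alpha^\star$, then (5) is satisfied by the sum of a polynomial multiplier and a finite-rank operator with polynomial kernel.

**Theorem 5 (Shift depth).** Under Assumption 1:

1. If $D_j=0$ for all $j\ge1$, one may take $r=0$ in Theorem 3.
2. If $K=1$ and $E=E_0\times E_1$ with $E_0,E_1\subset\mathbb R^n$, one may take $r=(n^2-1)\tau_1$.
3. For every $n=2^q-1\ge3$ and $\tau_1>0$, there is a constant-coefficient Dirichlet system with $K=1$ and $\alpha^\star=\pi^2$ for which (11) is infeasible whenever $r<\frac{n-1}2\tau_1$, for all $d$ and all $\alpha\ge0$.

We proceed in three steps.

1. In Section III, we represent (2) by a 1D PIE in shifted copies and moments of the state.
2. In Sections IV and V, we state the LPI and prove Theorem 3.
3. In Sections VI and VII, we prove Theorems 4 and 5.

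Section VIII applies the results to (1a)–(1c).

## III. A 1D PIE Representation of Delayed PDEs

### A. The Fundamental State

The set $\mathfrak C$ is a uniformly closed algebra that contains $I$ and is closed under transposition. Its polynomial members are dense in it, because Bernstein approximation preserves endpoint values.

If $M\in\mathfrak C$ is Lipschitz and $u\in X$, then $\gamma_\nu(MGu)\in E^\perp$. With $G^\dagger=-\partial_x+\Gamma^T$, integration by parts therefore gives

$$\langle Gw,MGu\rangle=\langle w,G^\dagger MGu\rangle,\qquad w\in W,\ u\in X.\tag{7}$$

The same facts hold for block matrices with blocks in $\mathfrak C$.

The next lemma gives the usual PIE map when $\partial_x^2$ is invertible on $X$. See [4] for another treatment of the singular case.

**Lemma 6.** There is an isomorphism $\mathcal T:H\to X$ such that $\mathcal T$, $\partial_x\mathcal T$ and $\partial_x^2\mathcal T-I$ are compact members of $\Pi$.

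*Proof.* Since $X$ has codimension $2n$ in $H^2$, the map $\partial_x^2:X\to H$ is Fredholm of index zero. Its kernel consists of affine functions. So does the orthogonal complement of its range, because $C_c^\infty(0,1)\subset X$. Let $\mathcal F$ map the first space bijectively onto the second and vanish on the orthogonal complement of the first. Then $\partial_x^2+\mathcal F:X\to H$ is invertible. Let $\mathcal T$ be its inverse.

We have $\mathcal Tv=\int_0^x(x-\theta)v(\theta)d\theta+p_v$, where $p_v$ is a cubic depending linearly on $v$. If $v$ is orthogonal to all cubics, the integral term has zero boundary data and is orthogonal to affine functions, so $p_v=0$. Hence $v\mapsto p_v$ has a polynomial kernel. ∎

For $\alpha\geq 0$, the function $v(t)=e^{\alpha t}\mathcal T^{-1}u(t)$ satisfies

$$\partial_t\mathcal Tv(t)=\sum_{j=0}^K\mathcal A_jv(t-\tau_j),\qquad\mathcal A_0=(L_0+\alpha)\mathcal T,\quad\mathcal A_j=e^{\alpha\tau_j}L_j\mathcal T\ \ (j\ge1).\tag{8}$$

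### B. Shifted Copies and Moments

Let $\Sigma$ be the set of nonnegative integer combinations of the delays. Put

$$S=\Sigma\cap[0,r],\qquad S^+=S+\{\tau_0,\dots,\tau_K\}.$$

Both sets have $O((1+r)^K)$ elements. For a family $w=(w_\sigma)_{\sigma\in S^+}$, write $\mathbf w_j=(w_{\sigma+\tau_j})_{\sigma\in S}$.

Let $\ell_0,\dots,\ell_d$ be the orthonormal Legendre polynomials on $[0,1]$. We use the following variables, all of whose components lie in $H$:

$$\xi=\big((v_\sigma)_{\sigma\in S^+},m\big),\qquad m=(m_{ji})_{1\le j\le K,\ 0\le i\le d},\qquad y=(\mathbf v_0,m).$$

Define $\hat{\mathcal T}y=(\mathcal T\mathbf v_0,m)$ and

$$\hat{\mathcal A}\xi=\Big(\sum_{j=0}^K\mathcal A_j\mathbf v_j,\ \Big(\tfrac1{\tau_j}\Big[\ell_i(0)v_0-\ell_i(1)v_{\tau_j}+\sum_{k=0}^d\langle\ell_i',\ell_k\rangle m_{jk}\Big]\Big)_{j,i}\Big).$$

Along a solution, set $v_\sigma(t)=v(t-\sigma)$ and $m_{ji}(t)=\int_0^1\ell_i(s)v(t-s\tau_j)ds$. Then (8) and differentiation of the moments give

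$$\partial_t\hat{\mathcal T}y(t)=\hat{\mathcal A}\xi(t)\qquad\text{for almost all }t>r.\tag{9}$$

## IV. Testing Stability in the Shifted Representation

For $\mathcal P,\mathcal Q_1,\dots,\mathcal Q_K\in\Pi$ and $\rho\in\mathbb R$, let $\Psi$ be the self-adjoint operator with

$$\langle\xi,\Psi\xi\rangle=2\langle\hat{\mathcal A}\xi,\mathcal Py\rangle+\sum_{j=1}^K\big(\langle\mathbf v_0,\mathcal Q_j\mathbf v_0\rangle-\langle\mathbf v_j,\mathcal Q_j\mathbf v_j\rangle\big)+\rho\big(K\|v_0\|^2-\|m\|^2\big).\tag{10}$$

This is a 1D PI operator, linear in the decision variables. The test is

$$\boxed{\ \hat{\mathcal T}^*\mathcal P=\mathcal P^*\hat{\mathcal T}\succeq0,\qquad\mathcal Q_j=\mathcal Q_j^*\succeq0,\qquad\rho\ge0,\qquad-\Psi-I\succeq0.\ }\tag{11}$$

The substitution $u\mapsto e^{\alpha t}u$ preserves Assumption 1, lowers $\alpha^\star$ by $\alpha$, and translates $\Delta$. **In proving Theorem 3 we may therefore take $\alpha=0$.**

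We will use the following chain rule, obtained by mollifying in time. Suppose $\hat{\mathcal T}^*\mathcal P$ is self-adjoint, $y$ is $L_2$ in time and $\hat{\mathcal T}y$ is $H^1$ in time. Then $\langle\hat{\mathcal T}y,\mathcal Py\rangle$ has an absolutely continuous representative with derivative $2\langle\partial_t\hat{\mathcal T}y,\mathcal Py\rangle$.

**Lemma 7.** The inverse $\Delta(\lambda)^{-1}:H\to X$ exists and is uniformly bounded on some right half-plane. For each $T$ there is a $C_T$ such that all solutions satisfy $\mathcal E(t)\le C_T\mathcal E(0)$ on $[0,T]$.

*Proof.* The function $\int_0^\infty e^{-tD_0^T}e^{-tD_0}dt$ belongs to $\mathfrak C$. Approximating and scaling it gives a polynomial $M_0\in\mathfrak C$ with $M_0\succ0$ and $M_0D_0+D_0^TM_0\succeq2I$ on $[0,1]$.

Put $\Lambda=G^\dagger M_0G+I$. By (7), $\langle u,\Lambda u\rangle$ is equivalent to $\|u\|_{H^1}^2$ on $X$. Young's inequality gives

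$$2\operatorname{Re}\langle L_0u,\Lambda u\rangle\le-\|u\|_{H^2}^2+C\langle u,\Lambda u\rangle.\tag{12}$$

Hence $\|u\|_{H^2}\le C\|(\lambda-L_0)u\|$ for large $\operatorname{Re}\lambda$. The operator $(\lambda-L_0)\mathcal T$ is a compact perturbation of $-D_0$, so it has index zero and is invertible. The delayed terms of $\Delta(\lambda)$ tend to zero in norm as $\operatorname{Re}\lambda\to\infty$. This proves the first claim.

Along solutions, (12) gives

$$\tfrac d{dt}\langle u,\Lambda u\rangle+\tfrac12\|u\|_{H^2}^2\le C\langle u,\Lambda u\rangle+C\sum_{j\ge1}\|u(t-\tau_j)\|_{H^2}^2 .$$

Grönwall's inequality on successive intervals of length $\tau_1$ proves the second claim. ∎

**Proposition 8.** In Theorem 3, (c) implies (a).

*Proof.* For $t\ge r$, define

$$V(t)=\langle\hat{\mathcal T}y,\mathcal Py\rangle+\sum_{j=1}^K\int_{t-\tau_j}^t\Big[\langle\mathbf v_0(\theta),\mathcal Q_j\mathbf v_0(\theta)\rangle+\rho\Big(1-\frac{t-\theta}{\tau_j}\Big)\|v(\theta)\|^2\Big]d\theta\ \ge0 .$$

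By (9) and Bessel's inequality, $\dot V\le\langle\xi,\Psi\xi\rangle\le-\|v(t)\|^2$. Hence $J(t):=\int_t^\infty\|v\|^2\le V(t)$.

Let $T=r+h+1$. Since $V$ is nonincreasing, for $t\ge r+1$ we have

$$J(t)\le\int_{t-1}^tV(\theta)d\theta\le C\int_{t-T}^t\|v\|^2=C\big(J(t-T)-J(t)\big).$$

Thus $J(t)\le\frac C{1+C}J(t-T)$. Taking $t=r+1$ in the display and using Lemma 7 also gives $J(-h)\le C\mathcal E(0)$. So $J(t)\le Ce^{-\epsilon t}\mathcal E(0)$ for some $\epsilon>0$.

Finally, (2) and the trace embedding give $\mathcal E(t)\le CJ(t-2h)$ for $t\ge h$, and Lemma 7 covers $t\le h$. Hence $\alpha^\star>0$. ∎

**Proposition 9.** In Theorem 3, (a) implies (b). Moreover, (b) extends to $\operatorname{Re}\lambda\ge-\delta$ for some $\delta>0$.

*Proof.* Add a forcing term $f\in L_2(0,\infty;H)$ to (2). By Lemma 7 and the Paley–Wiener theorem, $\hat u=\Delta^{-1}\hat f$ defines a solution with zero history. The map $f\mapsto u$ is causal and commutes with right shifts.

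Suppose $f$ is supported in $[k,k+1]$. Then $u$ vanishes before time $k$, and

$$\int_k^{k+1}\|u\|_{H^2}^2+\mathcal E(k+1)\le C\|f\|_{L_2}^2.$$

After time $k+1$ the solution is unforced. So (a) gives $\|u\|_{L_2(l,l+1;X)}\le Ce^{-\epsilon(l-k)}\|f\|_{L_2}$ for $l\ge k$. By Young's convolution inequality, $f\mapsto u$ is bounded from $L_2(0,\infty;H)$ to $L_2(0,\infty;X)$.

A bounded shift-invariant map between such spaces has a transfer function that is bounded and analytic on $\operatorname{Re}\lambda>0$ [14]. By the identity theorem, this function is a two-sided inverse of $\Delta$ there. Since $\Delta$ is uniformly Lipschitz on $\operatorname{Re}\lambda\ge-1$, a Neumann series extends any such bound to $\operatorname{Re}\lambda\ge-\delta$. ∎

## V. Necessity of the Stability Test

### A. A Certificate for High Spatial Frequencies

For $w\in(\mathbb R^n)^{S^+}$ and symmetric matrix functions $M,Q_j$ of size $n|S|$, define

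$$\Theta(x,w)=-2\mathbf w_0^TM\sum_{j=0}^KD_j\mathbf w_j+\sum_{j=1}^K\big(\mathbf w_0^TQ_j\mathbf w_0-\mathbf w_j^TQ_j\mathbf w_j\big).\tag{13}$$

Every point of $S^+$ can be reached from $0$ by steps $\sigma\to\sigma+\tau_j$ with $\sigma\in S$ and $j\geq1$. Choose one path to each point. Let $\Omega_j\succeq0$ be the diagonal matrix whose $\sigma$-block is $I_n$ times the number of paths using the step $\sigma\to\sigma+\tau_j$. Telescoping along the paths gives

$$\sum_{j=1}^K\big(\mathbf w_0^T\Omega_j\mathbf w_0-\mathbf w_j^T\Omega_j\mathbf w_j\big)=|S^+|\,|w_0|^2-|w|^2.\tag{14}$$

**Lemma 10.** Suppose (b) holds with $\alpha=0$. For all large $r$, there are continuous $M,Q_j\succeq0$, with the blocks of $M$ in $\mathfrak C$, such that $\Theta(x,\cdot)$ is negative definite for every $x\in[0,1]$.

*Proof. Step 1: the principal symbol is uniformly stable.* Put $D(x,\lambda)=\sum_je^{-\lambda\tau_j}D_j(x)$. Fix $\operatorname{Re}\lambda\ge-\delta$ and a real $\omega\ne0$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\kappa\to\infty$ along which $e^{-i\omega\kappa^2\tau_j}\to1$ for all $j$.

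For $\eta\in C_c^\infty(0,1)$, let $u_\kappa=\kappa^{-2}e^{i\kappa x}\eta$. Then

$$\|u_\kappa\|_{H^2}\to\|\eta\|,\qquad e^{-i\kappa x}\Delta(\lambda+i\omega\kappa^2)u_\kappa\to(i\omega+D(\cdot,\lambda))\eta\quad\text{in }H.$$

By Proposition 9, $\|\eta\|\le C\|(i\omega+D(\cdot,\lambda))\eta\|$. Localizing $\eta$ shows that the least singular value of $i\omega+D(x,\lambda)$ is at least $1/C$, uniformly in $x,\lambda,\omega$. By continuity, this includes $\omega=0$.

The closure of $\{D(x,\lambda):x\in[0,1],\operatorname{Re}\lambda\ge-\delta\}$ is compact and connected. It contains $D_0(x)$, and none of its members has an imaginary eigenvalue. So all its members have spectrum in the open right half-plane. By compactness, for some $c>0$,

$$|e^{-tD(x,\lambda)}|\le Ce^{-ct}\qquad(t\ge0,\ \operatorname{Re}\lambda\ge-\delta).$$

*Step 2: a truncated Gramian.* Consider the Banach algebra of series $\sum_{\sigma\in\Sigma}F_\sigma e^{-\lambda\sigma}$ with $F_\sigma\in\mathfrak C$ and $\sum\|F_\sigma\|_\infty e^{\delta\sigma}<\infty$. Taking the exponential in this algebra gives

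$$e^{-tD(x,\lambda)}=\sum_{\sigma\in\Sigma}F_\sigma(t,x)e^{-\lambda\sigma},\qquad\partial_tF_{\sigma'}=-\sum_{(\sigma,j):\,\sigma+\tau_j=\sigma'}F_\sigma D_j .$$

At $t=0$ we have $F_0=I$, and all other $F_\sigma$ vanish. The matrix $e^{\delta\sigma}F_\sigma$ is the mean value over $\omega\in\mathbb R$ of $e^{i\omega\sigma}e^{-tD(x,-\delta+i\omega)}$. Step 1 therefore gives $|F_\sigma(t,x)|\le Ce^{-ct-\delta\sigma}$. Define

$$M=\Big[\int_0^\infty F_\sigma^TF_{\sigma'}\,dt\Big]_{\sigma,\sigma'\in S}\succeq0,\qquad Q_j=\Omega_j/|S^+| .$$

The blocks of $M$ lie in $\mathfrak C$. With $f(t)=\sum_{\sigma\in S}F_\sigma w_\sigma$, we have

$$\sum_{\sigma\in S}\sum_{j=0}^KF_\sigma D_jw_{\sigma+\tau_j}=-\dot f+g,$$

where $g$ collects the terms with $\sigma+\tau_j>r$. These terms have $\sigma>r-h$. Hence, with $C$ independent of $r$,

$$|f|\le C|S|e^{-ct}|w|,\qquad|g|\le C|S|e^{-ct-\delta r}|w|.$$

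The first term of (13) equals $2\int_0^\infty f^T(\dot f-g)dt=-|w_0|^2-2\int_0^\infty f^Tg\,dt$. By (14),

$$\Theta(x,w)\le\Big(C|S|^2e^{-\delta r}-\frac1{|S^+|}\Big)|w|^2 .$$

Since $|S^+|$ grows polynomially in $r$, the bracket is negative for large $r$. ∎

### B. A Finite-Rank Certificate for the Remainder

We state the next lemma for general spaces and general $\alpha$, since Section VI also needs it.

Let $U,Y,Z$ be separable Hilbert spaces with continuous embeddings $U\subset Y\subset H$ and $Z\subset H$. Suppose $U\subset H$ is compact and $Z$ is dense in $H$, so that $H\subset Z'$. Suppose $L_0:U\to Z'$ and $L_j:Y\to Z'$, $j\ge1$, are bounded. For

$$\zeta=(u,(b_j),(\phi_j))\in U\times Y^K\times L_2(0,1;Y)^K,\qquad q=(p,(\psi_j))\in\mathbb Q:=Z\times H^1(0,1;Y')^K,$$

define

$$a_q(\zeta)=\langle u,p\rangle+\sum_{j\ge1}\tau_j\int_0^1\langle\phi_j,\psi_j\rangle ds,$$

$$\dot a_q(\zeta)=\Big\langle L_0u+\sum_{j\ge1}L_jb_j,p\Big\rangle+\sum_{j\ge1}\Big[\langle u,\psi_j(0)\rangle-\langle b_j,\psi_j(1)\rangle+\int_0^1\langle\phi_j,\partial_s\psi_j\rangle ds\Big].$$

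Both are bounded bilinear forms in $(q,\zeta)$. Along solutions, with $b_j=u(t-\tau_j)$ and $\phi_j(s)=u(t-s\tau_j)$, the second is the time derivative of the first.

**Lemma 11.** Suppose $\Delta(\lambda):U\to Z'$ has a uniformly bounded inverse on $\operatorname{Re}\lambda\ge-\alpha$. For every $\epsilon>0$, every dense subset of $\mathbb Q$ contains a finite family of elements $q$ such that

$$\sum_q2a_q(\zeta)\big(\dot a_q(\zeta)+\alpha a_q(\zeta)\big)\le-\|u\|^2+\epsilon\|\zeta\|^2\qquad\text{for all }\zeta.\tag{15}$$

*Proof.* Choose an orthonormal basis $(g_i)$ of $H$ contained in $Z$. By compactness, $\sum_{i\le N}\langle u,g_i\rangle^2\to\|u\|^2$ uniformly on the unit ball of $U$. It therefore suffices to approximate the form $-\langle u,g\rangle^2$ in norm, for a single $g\in Z$, by sums of the type in (15).

In this proof, extend all pairings bilinearly to complex vectors. Define an analytic family $q(\lambda)=(p,(\psi_j))$ by

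$$\langle\Delta(\lambda)w,p\rangle=\langle w,g\rangle\quad(w\in U),\qquad\psi_j(s)=e^{-\lambda\tau_j(1-s)}L_j'p,$$

where $L_j':Z\to Y'$ is the transpose of $L_j$. Write $a_\lambda=a_{q(\lambda)}$ and $\dot a_\lambda=\dot a_{q(\lambda)}$. On substitution the terms in $b_j$ cancel, leaving

$$\dot a_\lambda(\zeta)=\lambda a_\lambda(\zeta)-\langle u,g\rangle.\tag{16}$$

Next, $\langle\Delta(\lambda)w,\lambda p-g\rangle=\sum_{j\geq0}e^{-\lambda\tau_j}\langle L_jw,g\rangle$. Hence $\lambda p$ is bounded in $Z$ on the half-plane. The definition of $\dot a_q$ then gives

$$\|\dot a_\lambda\|\le\frac C{|\lambda|}+C\sum_{j\ge1}\big\|e^{-\lambda\tau_j(1-s)}\big\|_{L_2(0,1)}.$$

This is bounded for $|\lambda|\ge1$ and tends to zero as $\operatorname{Re}\lambda\to\infty$. By Cauchy's theorem, (16) and dominated convergence,

$$\frac1\pi\int_{-R}^Ra_{-\alpha+i\omega}(\zeta)\,d\omega=\frac1\pi\int_{-\pi/2}^{\pi/2}Re^{i\theta}a_{-\alpha+Re^{i\theta}}(\zeta)\,d\theta\ \longrightarrow\ \langle u,g\rangle$$

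as $R\to\infty$, uniformly for $\|\zeta\|\le1$.

For real $\zeta$ and $\lambda=-\alpha+i\omega$, (16) gives $\operatorname{Re}[\overline{a_\lambda}(\dot a_\lambda+\alpha a_\lambda)]=-\langle u,g\rangle\operatorname{Re}a_\lambda$. Therefore

$$\frac1\pi\int_{-R}^R\operatorname{Re}\big[\overline{a_\lambda}(\dot a_\lambda+\alpha a_\lambda)\big]d\omega\ \longrightarrow\ -\langle u,g\rangle^2$$

in the norm of quadratic forms.

Fix a large $R$ and replace the integral by a Riemann sum. Split each $q(\lambda)$ into real and imaginary parts, and absorb the positive weights into these vectors. This gives a sum of the required type. By continuity, each vector can then be replaced by a nearby member of the dense subset. ∎

### C. Proof of Theorem 3

By Propositions 8 and 9, and since (d) implies (c), it remains to derive (c) and (d) from (b).

*Step 1: the principal part.* Take $M,Q_j$ from Lemma 10. Approximate their square roots by Bernstein polynomials and rescale. We may then assume that $M=M_1^TM_1$, where $M_1$ is polynomial with blocks in $\mathfrak C$, that each $Q_j$ is a polynomial square, and that $\Theta(x,w)\le-3|w|^2$. Set

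$$\mathcal P_1y=(G^\dagger MG\mathcal T\mathbf v_0,\,0).$$

By Lemma 6, $\mathcal P_1\in\Pi$. By (7), $\hat{\mathcal T}^*\mathcal P_1=\mathcal Z^*\mathcal Z$ with $\mathcal Zy=M_1G\mathcal T\mathbf v_0$.

Modulo compact operators, $G^\dagger MG\mathcal T$ equals $-M$ and $\mathcal A_j$ equals $D_j$. Write $v=(v_\sigma)_{\sigma\in S^+}$. For the variables $(\mathcal P_1,Q_j,\rho=0)$, the form (10) is thus

$$\int_0^1\Theta(x,v(x))dx+\langle v,\mathcal Kv\rangle$$

with $\mathcal K$ compact.

*Step 2: the compact part.* There is a $c_1>0$ such that $\langle v,\mathcal Kv\rangle\le\|v\|^2+c_1\|\mathcal Tv\|^2$. Otherwise there would be unit vectors with $\mathcal Tv^k\to0$ and $\langle v^k,\mathcal Kv^k\rangle\ge1$. Since $\mathcal T$ is injective, these vectors would tend weakly to zero, contradicting compactness.

Set $\mathcal Q_j=Q_j+c_1\mathcal T^*\Omega_j\mathcal T\in\Pi_+$ and $\rho=1/K$. Applying (14) pointwise to $\mathcal Tv$, and writing $c_2=c_1|S^+|$, we get

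$$\langle\xi,\Psi\xi\rangle\le-\|\xi\|^2/K+c_2\|\mathcal Tv_0\|^2 .$$

*Step 3: the finite-rank correction.* Apply Lemma 11 with $Z=H$ and $U=Y=X$, normed by $\|\mathcal T^{-1}\cdot\|$. Identify $Y'$ with $H$, so that $\psi\in H$ acts by $\mathcal Tv\mapsto\langle v,\psi\rangle$. Take $\epsilon=1/(2Kc_2)$, and choose all $p$ and $\psi_j$ polynomial. Let $d$ bound their degrees in $s$.

Given $\xi$, put

$$\zeta=\Big(\mathcal Tv_0,\ (\mathcal Tv_{\tau_j})_j,\ \big(\textstyle\sum_i\ell_i\mathcal Tm_{ji}\big)_j\Big),$$

so that $\|\zeta\|\le\|\xi\|$. Let $k_q$ be the polynomial vector with entry $p$ in position $v_0$, entry $\tau_j\int_0^1\ell_i\psi_jds$ in position $m_{ji}$, and zeros elsewhere. Then

$$a_q(\zeta)=\langle\hat{\mathcal T}y,k_q\rangle,\qquad\dot a_q(\zeta)=\langle\hat{\mathcal A}\xi,k_q\rangle.$$

Define

$$\mathcal Py=\mathcal P_1y+c_2\sum_qk_q\langle\hat{\mathcal T}y,k_q\rangle .$$

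Then $\hat{\mathcal T}^*\mathcal P\in\Pi_+$, and (15) gives $\Psi\preceq-I/(2K)$. Multiplying all variables by $4K$ gives $\Psi\preceq-2I$, which proves (c).

*Step 4: the semidefinite certificate.* For polynomial coefficients, $\Psi\in\Pi$. Lemma 13 in the Appendix, applied to $-\Psi-2I$ with $\epsilon=1$, gives $-\Psi-I\in\Pi_+$. This proves (d). ∎

*Remark.* We may add a small multiple of $y\mapsto((G^\dagger G+I)\mathcal Tv_0,0,\dots,0)$ to $\mathcal P$ and rescale. So nothing is lost by also requiring $\langle\hat{\mathcal T}y,\mathcal Py\rangle\ge\|\mathcal Tv_0\|^2+\|G\mathcal Tv_0\|^2$. The certificate then gives the explicit bound $\|u(t)\|^2+\|Gu(t)\|^2\le e^{-2\alpha t}V(r)$ for $t\ge r$.

## VI. Feasibility of the 2D LPI

Assume the hypotheses of Theorem 4 and write $\tau=\tau_1$. By [1, Secs. III–IV], the range of $\mathbf T$ is the set of pairs $\mathbf u=(u,\phi)$ with $\phi\in H^1(0,1;X)$ and $\phi(0)=u$. Also $\mathbf A=\mathbf L\mathbf T$, where $\mathbf L\mathbf u=(L_0u+L_1\phi(1),-\phi_s/\tau)$. Thus the last inequality in (5) says that, for all such pairs,

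$$\operatorname{Re}\langle(\mathbf L+\alpha)\mathbf u,\mathbf P\mathbf u\rangle\le0\qquad\text{in }H\times L_2(0,1;H).\tag{17}$$

The operator $\tilde L=L_0-\partial_xD_0G$ is of first order with bounded coefficients. We extend $L_0$ to a bounded map $W\to W'$ by

$$\langle L_0u,w\rangle=-\langle D_0Gu,w_x\rangle+\langle\tilde Lu,w\rangle.$$

If $u\in W$ and $L_0u\in H$, then $D_0Gu\in H^1$ and $\gamma_\nu(D_0Gu)\in E^\perp$. Since $D_0^{-1}\in\mathfrak C$ is Lipschitz, this gives $u\in X$.

With $M_0$ as in Lemma 7, we have $M_0W=W$ and

$$2\operatorname{Re}\langle L_0u,M_0u\rangle\le-\|u\|_{H^1}^2+C\|u\|^2.\tag{18}$$

**Lemma 12.** Suppose $D_1=0$. If $\Delta(\lambda)$ is injective on $X$, then $\Delta(\lambda):W\to W'$ is invertible. If injectivity holds throughout a half-plane $\operatorname{Re}\lambda\ge-\beta$, the inverse is uniformly bounded there, both from $W'$ to $W$ and from $H$ to $X$.

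*Proof.* By (18) and the Lax–Milgram theorem, $c-L_0:W\to W'$ is invertible for large $c$. The operator $\Delta(\lambda)$ is a compact perturbation of it, and its kernel lies in $X$. This proves the first claim.

On the half-plane, testing $\Delta(\lambda)u$ against $M_0u$ and against $u$ gives

$$\|u\|_{H^1}^2\le C\|\Delta(\lambda)u\|_{W'}^2+C\|u\|^2,\qquad|\lambda|\|u\|^2\le C\|u\|_{H^1}^2+C\|\Delta(\lambda)u\|_{W'}^2 .$$

Together these bound the inverse $W'\to W$ for large $|\lambda|$. Continuity bounds it on the remaining compact set.

Finally, if $\Delta(\lambda)u\in H$, then $u\in X$. Testing against $\Lambda u$ and using (12) gives $\|u\|_{H^2}^2\le C\|\Delta(\lambda)u\|^2+C\|u\|_{H^1}^2$, which yields the second bound. ∎

*Proof of Theorem 4, part 1.* By (17) and coercivity of $\mathbf P$,

$$(\operatorname{Re}\lambda+\alpha)\|\mathbf u\|\le C\|(\lambda-\mathbf L)\mathbf u\|\qquad(\operatorname{Re}\lambda>-\alpha).\tag{19}$$

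For large real $\lambda$ and $b\in X$, take

$$u=\Delta(\lambda)^{-1}L_1b,\qquad\phi(s)=e^{-\lambda\tau s}u+\chi(s)b,\qquad\chi(s)=\max\{0,1-\lambda(1-s)\}.$$

Then $(\lambda-\mathbf L)\mathbf u=(0,(\lambda\chi+\chi'/\tau)b)$, which has norm at most $C\lambda^{1/2}\|b\|$. Hence

$$\|\Delta(\lambda)^{-1}L_1b\|\le C\lambda^{-1/2}\|b\|.\tag{20}$$

First let $b=e^{i\kappa x}\eta$ with $\eta\in C_c^\infty(0,1)$, and let $\lambda=\kappa^2\to\infty$. By (20), $\|u\|\to0$. By Lemma 7, $\|u\|_{H^2}=O(\kappa^2)$, so interpolation gives $\|u_x\|=o(\kappa)$.

The functions $\kappa^{-2}e^{-i\kappa x}u_{xx}$ are bounded in $H$. Two integrations by parts against test functions show that they tend weakly to zero. Hence $\kappa^{-2}e^{-i\kappa x}\Delta(\lambda)u$ tends weakly to zero as well. But it equals $\kappa^{-2}e^{-i\kappa x}L_1b$, which tends to $-D_1\eta$. Thus $D_1=0$.

For $b,w\in W$ we now have

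$$\langle L_1b,w\rangle=(\gamma w)^T\gamma_\nu(B_1b)+\langle b,C_1^Tw-(B_1^Tw)_x\rangle.\tag{21}$$

Fix a large $\lambda$ and $b\in X$. Multiplying $b$ by cutoffs equal to one near the endpoints gives $b_k\in X$ with $\gamma b_k=\gamma b$ and $\|b_k\|\to0$. By (21), $L_1b_k$ converges in $W'$ to the functional $f:w\mapsto(\gamma w)^T\gamma_\nu(B_1b)$. Lemma 12 and (20) give $\Delta(\lambda)^{-1}f=0$, so $f=0$. Since $\gamma X=\gamma W=E$, this proves (6).

Finally, (19) applied to $(u,e^{-\lambda\tau s}u)$ shows that $\Delta(\lambda)$ is injective for $\operatorname{Re}\lambda>-\alpha$. By Lemma 12 and Theorem 3, every $\beta\in[0,\alpha)$ is below $\alpha^\star$. ∎

*Proof of Theorem 4, part 2.* By (6) and (21), $L_1$ extends to a bounded map $H\to W'$. By Theorem 3 and Lemma 12, Lemma 11 applies with $U=Z=W$ and $Y=H$.

Let $\varpi(s)=(2-s)^k$ for an integer $k\ge4\alpha\tau+1$. Then $\varpi\ge1$ and $\varpi'+2\alpha\tau\varpi\le-1$ on $[0,1]$. Define the coercive multiplier $\mathbf P_1\mathbf u=(M_0u,c\tau\varpi\phi)$. By (18) and integration by parts in $s$,

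$$2\langle(\mathbf L+\alpha)\mathbf u,\mathbf P_1\mathbf u\rangle\le-\|u\|_{H^1}^2+C\|\phi(1)\|\|u\|_{H^1}-c\|\phi(1)\|^2-c\int_0^1\|\phi\|^2ds+(C+2^kc)\|u\|^2 .$$

For large $c$, the right side is at most $-\frac12\|\zeta\|^2+c_2\|u\|^2$, where $\zeta=(u,\phi(1),\phi)$ and $c_2=C+2^kc$.

Polynomial pairs are dense in $W\times H^1(0,1;H)$. Choose polynomial $q$ in Lemma 11 with $c_2\epsilon\le\frac12$, and define the self-adjoint operator $\mathbf P$ by

$$\langle\mathbf u,\mathbf P\mathbf u\rangle=\langle\mathbf u,\mathbf P_1\mathbf u\rangle+c_2\sum_qa_q(\mathbf u)^2.$$

Here $a_q$ is regarded as a bounded functional on $H\times L_2(0,1;H)$. Integration by parts gives $a_q(\mathbf L\mathbf u)=\dot a_q(\zeta)$, so (15) yields (17). ∎

## VII. The Number of Shifted Copies

We now prove Theorem 5. For parts 1 and 2, it suffices to obtain the conclusion of Lemma 10 at the stated depth, since Section V-C uses nothing else about $r$.

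*Proof of part 1.* In the proof of Lemma 10, $g=0$ for every $r\geq0$. ∎

*Proof of part 2.* Fix $x$ and let $k=n^2-1$. By Step 1 of Lemma 10, $D(z)=D_0+zD_1$ has eigenvalues $\mu_i$ with positive real part for $|z|\le1$.

On $|z|=1$, the map $Y\mapsto D(z)^*Y+YD(z)$ has determinant $\prod_{i,l}(\bar\mu_i+\mu_l)>0$. Its entries are trigonometric polynomials of degree at most one. Applying its adjugate to $I$ gives a trigonometric polynomial $P(z)\succ0$, of degree at most $k$ and with real coefficients, such that $D^*P+PD\succ0$.

By the matrix Fejér–Riesz theorem [15], $P=F^*F$ on the circle, where $F(z)=\sum_{i=0}^kF_iz^i$ has real coefficients and is invertible for $|z|\le1$. Put $M=[F_i^TF_l]_{i,l}\succeq0$.

Regard $\mathbf w_1$ as the state of a shift register, with input $w_0$ and next state $\mathbf w_0$. Its harmonic trajectories are $w_{i\tau_1}=z^i\eta$ with $|z|=1$. On them, the Hermitian extension of the first term of (13) is $-\eta^*(D^*P+PD)\eta$, which is negative for $\eta\ne0$. The strict discrete-time Kalman–Yakubovich–Popov lemma [16] states that such a frequency inequality is equivalent to the existence of a symmetric $Q_1$ making (13) negative definite.

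To see that $Q_1\succeq0$, choose the input so that $\sum_iF_iw_{i\tau_1}=0$. The resulting recursion is stable because $F$ is invertible on the closed disc. The first term of (13) vanishes along it. So $\mathbf w_1^TQ_1\mathbf w_1$ is nonincreasing and tends to zero from every initial state.

It remains to choose the matrices continuously in $x$. The conditions on $(M,Q_1)$ are convex, and a solution at one point remains a solution nearby. At an endpoint $c$, the orthogonal reflection in $E_c$ commutes with $D_0(c)$ and $D_1(c)$. Averaging a solution with its conjugate under this reflection makes the blocks of $M$ commute with the projection onto $E_c$. A partition of unity that keeps these endpoint values finishes the construction. ∎

*Proof of part 3.* Constant Lyapunov matrices are known to be insufficient for 2D systems [17]. We use nilpotent tridiagonal matrices to force a high degree.

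Let $N(z)$ have zero diagonal, superdiagonal entries $1$ and subdiagonal entries $zb_1,\dots,zb_{n-1}$. Generate the signs $b$ from the empty sequence by the rule $b\mapsto(b,1,-1,b^{\rm reversed})$. This takes size $n$ to size $2n+1$. Expanding at the middle row shows that it takes the characteristic polynomial $p(\mu)$ to $\mu p(\mu)^2$, since the two off-diagonal contributions cancel. Hence $N(z)$ is nilpotent for all $z$ when $n=2^q-1$.

Take Dirichlet conditions, $B_j=C_j=0$, and $D_0+zD_1=I+cN(z)$. On the mode $\sin(l\pi x)$, with $\mu=l^2\pi^2$,

$$\mu\Delta(\lambda)^{-1}=\sum_{i<n}\big(-cN(e^{-\lambda\tau_1})\big)^i\Big(\frac\mu{\lambda+\mu}\Big)^{i+1}.$$

So (b) holds exactly when $\alpha<\pi^2$. Thus $\alpha^\star=\pi^2$ for every $c$.

Suppose (11) is feasible with $\alpha=0$ and $S=\{0,\tau_1,\dots,k\tau_1\}$. Partition $\mathcal P$ according to $y=(\mathbf v_0,m)$, and let $-M(x)$ be the multiplier part of $\mathcal P_{11}$. For $\mathbf v_0=e^{i\kappa x}\eta$ with $\eta\in C_c^\infty$, we have $\kappa^2\mathcal T\mathbf v_0+\mathbf v_0\to0$ as $\kappa\to\infty$. The first constraint in (11) therefore gives $M(x)\succeq0$. It also gives $\mathcal P_{21}=\mathcal P_{12}^*\mathcal T$, which is compact.

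Now insert $v_{l\tau_1}=z^le^{i\kappa x}\eta$ and $m=0$, with $|z|=1$, into the Hermitian extension of (10). The $\mathcal Q_1$ terms cancel and the $\rho$ term is nonnegative. Let $\kappa\to\infty$ and localize $\eta$ at a point $x$. Then $P(z)=\sum_{i,l}z^{l-i}M_{il}(x)$ has degree at most $k$ and satisfies

$$P\succeq0,\qquad P(I+cN)+(I+cN)^*P\succ0\qquad(|z|=1).\tag{22}$$

For $\alpha>0$, the same argument gives (22) with $c$ replaced by $ce^{\alpha\tau_1/2}$. Indeed, $N(e^{\alpha\tau_1}z)$ is similar to $e^{\alpha\tau_1/2}N(z)$ through a constant diagonal matrix.

It thus suffices to show that, for all large $c$, (22) has no solution of degree below $(n-1)/2$. Otherwise, normalize the coefficients of $P$ and let $c\to\infty$ along a subsequence. The limit is a nonzero $P\succeq0$, of degree below $(n-1)/2$, with $PN+N^*P\succeq0$.

For each $\eta\in\mathbb C^n$, the vector $P^{1/2}e^{-tN}\eta$ is a polynomial in $t$ with nonincreasing norm, so it is constant. Hence $PN=0$. Reading this column by column, the even columns of $P$ vanish, and column $2i+1$ equals $\pm z^{-i}$ times the first column.

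Since $P\succeq0$ is nonzero, $P_{11}\ge0$ is not identically zero and has positive mean. Then $P_{1n}=\pm z^{-(n-1)/2}P_{11}$ has degree at least $(n-1)/2$, a contradiction. ∎

## VIII. Examples

The examples are analytical; no numerical experiments are reported.

### A. Delayed Reaction

Equation (1a) with Dirichlet conditions on $[0,\pi]$ is the first example of [1]. The delay margins computed there nearly equal the true ones. This system satisfies (6). By Theorem 4, the LPI (5) is feasible for some $\alpha>0$ at every exponentially stable pair $(c,\tau)$. By Theorems 3 and 5, every such pair also has a finite semidefinite certificate (11) with $r=0$.

### B. Delayed Transport

Consider (1b) with $u(t,0)=u_x(t,1)=0$ and $0<|\beta|<\pi/2$. Here $\|u_x\|\ge\frac\pi2\|u\|$. So, for $\operatorname{Re}\lambda\ge0$ and $u\ne0$,

$$\operatorname{Re}\langle\Delta(\lambda)u,u\rangle\ge\|u_x\|^2-|\beta|\|u_x\|\|u\|>0.$$

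By Lemma 12 and Theorem 3, the system is exponentially stable for every delay, and (11) is feasible. However, (6) fails at $x=1$, so (5) is infeasible.

### C. Delayed Diffusion

Consider (1c) with Dirichlet conditions and $0<|\beta|<1$. Since $D_1\ne0$, (5) is again infeasible. In (11), take $\alpha=r=d=0$, $\mathcal Py=(-v_0,0)$, $\mathcal Q_1=I$ and $\rho=(1-|\beta|)/2$. Then $\langle\hat{\mathcal T}y,\mathcal Py\rangle=\|u_x\|^2$ and

$$\langle\xi,\Psi\xi\rangle=-\|v_0\|^2-2\beta\langle v_0,v_\tau\rangle-\|v_\tau\|^2+\rho(\|v_0\|^2-\|m\|^2)\le-\rho\|\xi\|^2 .$$

Dividing the variables by $\rho$ gives a solution of (11) for every delay.

## IX. Conclusion

For parabolic systems satisfying Assumption 1, exponential stability with finitely many constant delays is equivalent to feasibility of a 1D LPI. For polynomial coefficients, the associated semidefinite programs recover the exact decay rate of every exponentially stable system. Under the hypotheses of Theorem 4, the 2D LPI of [1] recovers that rate when (6) holds and is infeasible otherwise.

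We have not proved necessity for non-parabolic systems, for delays in the boundary conditions, or for boundary conditions outside (3) and Assumption 1. We give no bound on the polynomial degrees. The gap between the linear and quadratic bounds in Theorem 5 also remains open.

## Appendix: Sums of Squares of PI Operators

We use the abstract Archimedean Positivstellensatz [18, Sec. 3 and Thm. 1], [19, Sec. 5.2]. A *quadratic module* in a real unital $*$-algebra is a convex cone $\mathcal C$ of self-adjoint elements that contains $1$ and is closed under $a\mapsto b^*ab$. Suppose each generator $b$ of the algebra satisfies $R-b^*b\in\mathcal C$ for some $R>0$. The theorem states that if $a=a^*$ is positive semidefinite in every Hilbert space $*$-representation that is positive on $\mathcal C$, then $a+\epsilon\in\mathcal C$ for all $\epsilon>0$.

**Lemma 13.** If $\mathcal S\in\Pi$ and $\mathcal S=\mathcal S^*\succeq0$, then $\mathcal S+\epsilon I\in\Pi_+$ for every $\epsilon>0$.

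*Proof.* Let $(\mathcal Vv)(x)=\int_0^xv$. The square operators in $\Pi$ of a given size form a $*$-algebra generated by constant matrices, $x$ and $\mathcal V$, and $\Pi_+$ is a quadratic module in it.

The boundedness hypothesis is clear for constant matrices. For $x$, it follows from $1-x^2=(1-x)^2+2x(1-x)$. Integration by parts gives $\mathcal V^*\mathcal V=\mathcal V^*(1-x)+(1-x)\mathcal V$, and hence

$$4-\mathcal V^*\mathcal V=(2(1-x)-\mathcal V)^*(2(1-x)-\mathcal V)+4x^2+8x(1-x)\in\Pi_+ .$$

Let $\pi$ be a representation that is positive on $\Pi_+$. The operators with polynomial kernel form a $*$-ideal $\mathfrak F$. It contains the orthogonal projections $\mathcal J_k$ onto polynomials of degree at most $k$, and each $\mathcal F\in\mathfrak F$ equals $\mathcal J_k\mathcal F\mathcal J_k$ for large $k$.

The projections $\pi(\mathcal J_k)$ increase strongly to a projection $e$. Its range is the closed span of the ranges of $\pi(\mathfrak F)$, so $e$ commutes with $\pi$. We treat the range and the kernel of $e$ separately.

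The operator $\mathcal J_k\mathcal S\mathcal J_k$ acts as a positive semidefinite matrix on polynomials of degree at most $k$. It is therefore the square of a self-adjoint element of $\mathfrak F$. Applying $\pi$ and letting $k\to\infty$ gives $e\pi(\mathcal S)e\succeq0$.

On $\ker e$, the representation annihilates $\mathfrak F$. Since $\mathcal V+\mathcal V^*\in\mathfrak F$, the restriction $V$ of $\pi(\mathcal V)$ is skew-adjoint, so $\|V^k\|=\|V\|^k$. We now argue as in the Kleinecke–Shirokov theorem. The identity $x\mathcal V^k-\mathcal V^kx=k\mathcal V^{k+1}$ gives

$$k\|V\|^{k+1}\le2\|\pi(x)\|\,\|V\|^k\qquad\text{for all }k,$$

so $V=0$. Thus $\pi(\mathcal S)=\pi(S_0)$ on $\ker e$, where $S_0$ is the multiplier part of $\mathcal S$.

Since $\mathcal S-S_0$ is compact, testing $\mathcal S$ on $e^{i\kappa x}\eta$ and letting $\kappa\to\infty$ gives $S_0(x)\succeq0$ on $[0,1]$. The operator $\pi(x)$ has spectrum in $[0,1]$, because $\pi(x(1-x))\succeq0$, and it commutes with the images of the constant matrices. The spectral theorem gives $\pi(S_0)\succeq0$.

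Hence $\pi(\mathcal S)\succeq0$, and the Positivstellensatz applies. ∎
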